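# A Short Proof of the Burke–Qi Theorem on Weak Directional Closedness

Claude

*Autonomous unpublished manuscript*

Burke and Qi proved that, for a symmetric, weakly additive, lower extremal subdifferential, a locally Lipschitz function on $\mathbb{R}^n$ is semismooth and regular at a point exactly when its subdifferential is weak directionally closed and submonotone there. A short, self-contained proof of this theorem is given. The proof rests on minimizing one continuous function over an interval, and it uses neither symmetry nor weak additivity. The equivalence therefore holds for every compact-valued, locally bounded multifunction whose support functional majorizes the lower Dini derivative of the function at every point. An example shows that this majorization cannot be omitted.

## 1. INTRODUCTION

Nonsmooth optimization works with many subdifferentials, and it is useful to know which facts about them depend on the particular construction. One such fact is due to Spingarn [9]: a locally Lipschitz function on $\mathbb{R}^n$ is regular in the sense of Clarke [2] and semismooth in the sense of Mifflin [7] precisely when its Clarke subdifferential is submonotone. Burke and Qi [1] isolated the part of closedness that this result requires, named it weak directional closedness (WDC), and obtained the following extension [1, Theorem 8]. The terminology is recalled in Section 2.

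**THEOREM 1 (Burke and Qi).** *Let $\partial:\mathscr{L}\to\mathscr{M}$ be a symmetric, weakly additive, lower extremal mapping. Suppose that $f\in\mathscr{L}$, $\operatorname{dom}(\partial f)=\mathbb{R}^n$, and $x\in\mathbb{R}^n$. Then $\partial f$ is WDC and submonotone at $x$ if and only if $f$ is $\partial$-semismooth and $\partial$-regular at $x$.*

The substance of the theorem is that conditions on $\partial f$ alone force $f'(x;h)$ to exist and determine its value. In [1], the only proof in this generality known to us, this is done in three stages. A Lebourg-type mean value theorem, stated there without proof, writes each difference quotient in terms of the convex hull of a subdifferential. Carathéodory's Theorem decomposes the resulting vector, and a subsequence argument controls the weights. Symmetry and weak additivity are needed for the first stage.

We replace all three stages by one minimization on an interval, which traps the difference quotient between two bounds. Submonotonicity controls the lower bound and WDC controls the upper bound. No convex hull is formed, and $\partial$ is never applied to a function other than $f$.

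The ingredients are not new. The minimization is the classical proof of the mean value inequality for Dini derivatives; see Diewert [4] and Lassonde [6, Proposition 1]. The directional reformulation of submonotonicity is implicit in the proof in [1], and the idea goes back to [9]. Correa and Jofré [3] and Lassonde [6] relate semismoothness to directional limits of Dini derivatives, and Ngai and Penot [8] also study semismoothness and submonotonicity. Sets whose support functional majorizes the lower Dini derivative are the upper convexificators of Jeyakumar and Luc [5], who prove mean value theorems for convexificators. Our contribution is the observation that the Dini inequality, read in both directions along a segment, is all that Theorem 1 needs. No result from these papers is used in the proof.

Section 2 contains the definitions. In Section 3 we prove Theorem 1 under lower extremality alone and recover Spingarn's result. Section 4 discusses the hypotheses by means of two examples.

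## 2. BASIC NOTIONS

We follow the terminology of [1]. The class of locally Lipschitz functions $f:\mathbb{R}^n\to\mathbb{R}$ is denoted by $\mathscr{L}$. For a multifunction $T$ from $\mathbb{R}^n$ to $\mathbb{R}^n$, put $\operatorname{dom}(T):=\{y:T(y)\ne\varnothing\}$. The class $\mathscr{M}$ consists of those $T$ that have compact values and are bounded on a neighborhood of each point of $\operatorname{dom}(T)$. The support functional of a set $S$ is $\psi^*(h\mid S):=\sup_{v\in S}\langle v,h\rangle$, with $\sup\varnothing=-\infty$.

For $f\in\mathscr{L}$, the lower Dini derivative is the finite number

$$
f^-(y;h):=\liminf_{r\downarrow0,\ k\to h}\frac{f(y+rk)-f(y)}{r}
=\liminf_{r\downarrow0}\frac{f(y+rh)-f(y)}{r}. \tag{1}
$$

The two expressions agree because $|f(y+rk)-f(y+rh)|\le Lr|k-h|$ for a local Lipschitz constant $L$. When the last quotient converges, its limit is written $f'(y;h)$.

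A mapping $\partial:\mathscr{L}\to\mathscr{M}$ is *symmetric* if $\partial(-f)=-\partial f$ for all $f$, and *weakly additive* if $\partial(f+\langle z,\cdot\rangle)=\partial f+z$ for all $f$ and $z$. It is *lower extremal* if, for every $f$, the multifunction $T=\partial f$ satisfies

$$
f^-(y;h)\le\psi^*(h\mid T(y))\qquad\text{for all }y,h\in\mathbb{R}^n. \tag{2}
$$

Since its left side is finite, (2) implies that $\operatorname{dom}(T)=\mathbb{R}^n$.

For $h\neq0$, the notation $y_j\xrightarrow[h]{}x$ means that $y_j\to x$, $y_j\ne x$, and $(y_j-x)/|y_j-x|\to h/|h|$. Upper and lower limits as $y\xrightarrow[h]{}x$ are taken over all such sequences. Let $f\in\mathscr{L}$, and let $T\in\mathscr{M}$ have nonempty values. We say that

(a) $T$ is *WDC* at $x$ if $\limsup_{y\xrightarrow[h]{}x}\psi^*(h\mid T(y))\le\psi^*(h\mid T(x))$ for every $h\ne0$;

(b) $T$ is *submonotone* at $x$ if

$$
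\liminf_{\substack{y\to x,\ y\ne x\\ u\in T(x),\ v\in T(y)}}\frac{\langle v-u,\,y-x\rangle}{|y-x|}\ge0; \tag{3}
$$

(c) $f$ is *$T$-semismooth* at $x$ if, for every $h\neq 0$, $f'(x;h)$ exists and $\langle v_j,h\rangle\to f'(x;h)$ whenever $y_j\xrightarrow[h]{}x$ and $v_j\in T(y_j)$;

(d) $f$ is *$T$-regular* at $x$ if, for every $h$, $f'(x;h)$ exists and equals $\psi^*(h\mid T(x))$.

For $T=\partial f$, properties (c) and (d) are called $\partial$-semismoothness and $\partial$-regularity. By positive homogeneity, it suffices to test (a), (c), and (d) on unit vectors $h$.

## 3. WEAK DIRECTIONAL CLOSEDNESS AND SUBMONOTONICITY

Theorem 1 is the case $T=\partial f$ of the following result.

**THEOREM 2.** *Let $f\in\mathscr{L}$ and $T\in\mathscr{M}$ satisfy (2), and let $x\in\mathbb{R}^n$. Then $T$ is WDC and submonotone at $x$ if and only if $f$ is $T$-semismooth and $T$-regular at $x$.*

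*Proof.* For a unit vector $h$, let $\underline T(y;h)$ and $\overline T(y;h)$ be the minimum and the maximum of $\langle v,h\rangle$ over the nonempty compact set $T(y)$. Put

$$
\alpha(h):=\liminf_{y\xrightarrow[h]{}x}\underline T(y;h),\qquad
\beta(h):=\limsup_{y\xrightarrow[h]{}x}\overline T(y;h),\qquad
\sigma(h):=\overline T(x;h),
$$

so that $\alpha\le\beta$. By definition, WDC at $x$ means $\beta\le\sigma$, semismoothness means $\alpha=\beta=f'(x;\cdot)$, and regularity means $\sigma=f'(x;\cdot)$.

*Step 1: Submonotonicity at $x$ means $\sigma\le\alpha$.* Let $y_j\xrightarrow[h]{}x$, $v_j\in T(y_j)$, and $u_j\in T(x)$. Since $T$ is bounded near $x$,

$$
\frac{\langle v_j-u_j,\,y_j-x\rangle}{|y_j-x|}
=\langle v_j-u_j,h\rangle+o(1)
\ge\underline T(y_j;h)-\sigma(h)+o(1).
$$

Equality holds when $v_j$ minimizes and $u_j$ maximizes $\langle\cdot,h\rangle$, so (3) implies $\sigma\le\alpha$. Conversely, a sequence realizing the lower limit in (3) has a subsequence with $y_j\xrightarrow[h]{}x$ for some unit vector $h$. That lower limit is then at least $\alpha(h)-\sigma(h)$, so $\sigma\le\alpha$ implies (3).

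*Step 2: Bounds on the difference quotient.* Fix a unit vector $h$ and $t>0$, and put $q(t):=[f(x+th)-f(x)]/t$. The continuous function

$$
s\mapsto f(x+sh)-s\,q(t),\qquad 0\le s\le t,
$$

has the same value at both endpoints. It therefore attains its minimum at some $a\in[0,t)$ and at some $b\in(0,t]$: take $a=b$ if there is an interior minimizer, and $a=0$, $b=t$ otherwise. Comparing with the values at $a+r$ and $b-r$ and letting $r\downarrow0$, we get from (1) that

$$
q(t)\le f^-(x+ah;h),\qquad -q(t)\le f^-(x+bh;-h).
$$

Hence, by (2),

$$
\underline T(x+bh;h)\le q(t)\le\overline T(x+ah;h).
$$

Let $t\downarrow0$. Since $b>0$, the points $x+bh$ tend to $x$ in the direction $h$. So do the points $x+ah$ with $a>0$, while for $a=0$ the upper bound is $\sigma(h)$. Thus

$$
\alpha(h)\le\liminf_{t\downarrow0}q(t)\le\limsup_{t\downarrow0}q(t)\le\max\{\beta(h),\sigma(h)\}. \tag{4}
$$

*Step 3: Conclusion.* Since $\alpha\le\beta$, Step 1 shows that $T$ is WDC and submonotone at $x$ if and only if $\alpha=\beta=\sigma$. By (4), this holds if and only if $f'(x;\cdot)$ exists and $\alpha=\beta=\sigma=f'(x;\cdot)$. The last condition says that $f$ is $T$-semismooth and $T$-regular at $x$. ∎

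The Clarke subdifferential $\partial^\circ f$ of $f\in\mathscr{L}$ belongs to $\mathscr{M}$, has closed graph, and has as its support functional the Clarke derivative $f^\circ\ge f^-$ [2, Propositions 2.1.2 and 2.1.5]. It therefore satisfies (2). It is also WDC: if $y_j\to x$ and $v_j\in\partial^\circ f(y_j)$, then $\{v_j\}$ is bounded and its cluster points lie in $\partial^\circ f(x)$. Theorem 2 now gives the result of [9].

**COROLLARY 3 (Spingarn).** *For $f\in\mathscr{L}$ and $x\in\mathbb{R}^n$, the multifunction $\partial^\circ f$ is submonotone at $x$ if and only if $f$ is $\partial^\circ$-semismooth and $\partial^\circ$-regular at $x$.*

## 4. THE ROLE OF THE HYPOTHESES

Theorem 2 retains only one of the three conditions that Theorem 1 places on $\partial$. That condition cannot be dropped, even when the other two hold.

**EXAMPLE 4.** Let $e_1,\dots,e_n$ be the standard basis of $\mathbb{R}^n$, and define

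$$
\partial f(y):=\{(f(e_1)-f(0),\dots,f(e_n)-f(0))\}\qquad\text{for all }y\in\mathbb{R}^n.
$$

This mapping is symmetric and weakly additive. Each $\partial f$ is constant and single-valued, hence WDC and submonotone. However, $f=|\cdot|$ is not $\partial$-regular at the origin, because $f'(0;\cdot)$ is not linear.

The removal of symmetry has a use within [1] itself. Section 4 of that paper constructs a subdifferential $\partial^\oplus$, whose support functional $f^\oplus$ is defined by

$$
\begin{aligned}
f^\ominus(x;h)&:=\limsup_{y\xrightarrow[h]{}x,\ y\in D}f'(y;h),\\
f^\oslash(x;h)&:=\sup_k\{f^\ominus(x;h+k)-f^\ominus(x;k)\},\\
f^\oplus(x;h)&:=\inf_k\{f^\oslash(x;h-k)+f^\circ(x;k)\}.
\end{aligned}
$$

Here $D$ is the set of points where $f$ is differentiable and $f^\ominus(x;0):=0$. We have read [1, (13)] as the infimal convolution described in the accompanying text. Theorem 10 of [1] lists symmetry among the properties of $\partial^\oplus$, but this property fails.

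**EXAMPLE 5.** Let $f(y):=y^2\sin(1/y)$ for $y>0$ and $f(y):=0$ for $y\le0$. Let $g$ be either $f$ or $-f$. Then $g'$ vanishes on $(-\infty,0]$, and its cluster values as $y\downarrow0$ fill $[-1,1]$. Consequently,

$$
g^\ominus(0;h)=\max\{h,0\},\qquad g^\circ(0;h)=|h|.
$$

The function $\max\{\cdot,0\}$ is sublinear, so $g^\oslash(0;\cdot)$ equals it. It is also $1$-Lipschitz, so $g^\oplus(0;\cdot)$ equals it as well. Therefore

$$
\partial^\oplus(-f)(0)=[0,1]\ne[-1,0]=-\partial^\oplus f(0).
$$

Thus Theorem 1 does not apply to $\partial^\oplus$. On the other hand, the inequalities $f^-\le f^\ominus\le f^\oplus\le f^\circ$ established in [1, Section 4] do not depend on symmetry. They show that $\partial^\oplus f$ belongs to $\mathscr{M}$ and satisfies (2), so Theorem 2 does apply.
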